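\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\nb}{\bar{\mathsf{n}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title[A Converse to Ruelle's Theorem]{A Converse to Ruelle's Theorem for Products of Random Matrices: Finite Smoothness of the Lyapunov Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the top Lyapunov exponent $\gamma(t)$ of i.i.d.\ real $d\times d$ matrices $A_n+tB_n$. By a theorem of Ruelle, it is analytic at $t=0$ if $B_n$ is bounded and $A_n$ takes values in a dominated compact set. We prove a converse for every $d\ge2$. Each non-dominated compactly supported law on $GL(d,\R)$ can be approximated, weakly and in the Hausdorff distance between supports, by finitely supported, strongly irreducible and contracting laws at which $\gamma$ has, in some direction, no Taylor expansion of some finite order. For tuples of $m\ge3$ matrices in $SL(2,\R)$ no new atoms are needed. For almost every fixed choice of weights, the exponent is $C^\infty$ near such a tuple exactly when the tuple is uniformly hyperbolic. For every choice of positive weights, it is $C^\infty$ near no such tuple that has an elliptic entry.
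\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Let $d\ge2$, and let $\{(A_n,B_n)\}_{n\ge1}$ be independent copies of a bounded random pair $(A,B)$ of real $d\times d$ matrices. Assume that the law $\mu$ of $A$ has compact support in $GL(d,\R)$. For small real $t$, define
\begin{equation}\label{eq:gamma}
\gamma(t):=\lim_{n\to\infty}\frac1n\,\E\log\|(A_n+tB_n)\cdots(A_1+tB_1)\|.
\end{equation}

There are two classical regularity theorems for this function. Ruelle \cite{Ruelle} proved that it is real analytic when the matrices strictly preserve a family of cones, that is, when the support of $\mu$ is \emph{dominated}. Le Page \cite{LePage} proved that it is H\"older continuous when $\mu$ is strongly irreducible and contracting. Wang \cite{Wang} pointed out that the cone condition is hard to verify, and began a study of the derivative of $\gamma$ under the second set of hypotheses. This raises the question of how much of Ruelle's conclusion survives without cones. In particular, is there an open set of non-dominated laws on which the exponent is infinitely differentiable?

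\subsection{Main Results}
We show that there is no such set, in any dimension. Call a function $f$, defined near the origin of a Euclidean space, \emph{expandable} if for every $k$ there is a polynomial $P_k$ with
\[
f(t)=P_k(t)+O(|t|^k)\qquad(t\to0).
\]
Otherwise we say that $f$ has \emph{finite smoothness}. In that case there is a $k$ such that $f$ is $C^k$ on no neighbourhood of $0$.

Give compactly supported laws their usual topology \cite{AEV}: two laws are close if they are weakly close and their supports are close in the Hausdorff distance. We prove that the following are equivalent (see Theorem~\ref{thm:main} and Corollary~\ref{cor:ruelle}):
\begin{itemize}
\item the support of $\mu$ is dominated;
\item the function \eqref{eq:gamma} is analytic at $0$ for all laws near $\mu$ and all bounded $B$;
\item the function \eqref{eq:gamma} is expandable for all finitely supported, strongly irreducible and contracting laws near $\mu$ and all finitely valued $B$.
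\end{itemize}

This topology allows us to add atoms and to change weights slightly. For $SL(2,\R)$ we also treat the finite-dimensional problem, in which $m\ge3$ matrices vary and their probabilities $p=(p_1,\dots,p_m)$ are fixed. For Lebesgue almost every $p$, the largest open subset of $SL(2,\R)^m$ on which the exponent is $C^\infty$ is the set of uniformly hyperbolic tuples (see Theorem~\ref{thm:tuples}). For every positive $p$, points of finite smoothness are dense among the tuples with an elliptic entry (see Theorem~\ref{thm:elliptic}). This includes tuples arbitrarily close to rotations. We also prove a converse to Ruelle's theorem in the $L^\infty$ topology, for $SL(2,\R)$-valued random matrices on a non-atomic probability space (see Theorem~\ref{thm:Linfty}).

We give no bound on the order at which smoothness is lost. The finite-dimensional problem is not settled here for $d\ge3$, for pairs of elliptic matrices, or for a null set of weights when all the entries are hyperbolic.

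\subsection{Key Ideas}
A rare word along which a vector first grows and then shrinks should contribute a singularity of the form $|t|^\alpha$ to $\gamma$. If $\alpha<1$, this can be detected by positivity, as in Halperin's example \cite{ST}. In general $\alpha$ is large. The singularity then lies beneath the much larger contribution of the other words, which could cancel it. We do not estimate this cancellation. We show that expandability propagates along certain deformations of the law, and we deform until positivity is available.

The first deformation changes the weights. The exponent is exponentially well approximated by polynomials in the weights, so expandability for a set of weights of positive measure implies it for all positive weights. If one of the matrices is proximal, we give it almost all the mass. The derivative in the weight of another matrix is then $\E\log|1+t\xi|$ up to a constant, where $\xi$ is the random variable of \cite{Wang}. A tangency makes the tail of $\xi$ too heavy for this function to be expandable.

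If no matrix is proximal, we reduce to dimension two and insert shears with a parameter $\tau$. The product becomes the transfer matrix of a Jacobi matrix $J(\tau)$, and smoothness propagates from real $\tau$ into the upper half-plane. For large imaginary $\tau$, the matrix $\tau J(\tau)$ is a small relative perturbation of a non-negative matrix. The traces of a given power of its resolvent then admit no cancellation, and rare words make them diverge.

\subsection{Outline}
Section~\ref{sec:motivations} discusses earlier work. Section~\ref{sec:weights} proves a zero-one law in the weights, and Section~\ref{sec:tangency} applies it to tangencies. Section~\ref{sec:shears} studies complex shears. The theorems for $SL(2,\R)$ are proved in Section~\ref{sec:two}, and those for arbitrary dimension in Section~\ref{sec:all}. Section~\ref{sec:examples} gives examples.

\subsection{Notations and Basic Definitions}
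Norms are Euclidean, $M^*$ is the transpose of $M$, and $\delta(x,x')=\|x\wedge x'\|/(\|x\|\|x'\|)$ is the distance on the projective space $\mathcal P(\R^d)$. Directions are represented by unit vectors.

A set of invertible matrices is \emph{strongly irreducible} if it preserves no finite union of non-zero proper subspaces. It is \emph{contracting} if some sequence of normalised products of its elements converges to a rank one matrix. A matrix $g$ is \emph{proximal} if it has a simple eigenvalue $\lambda$ exceeding all others in modulus. In that case there are non-zero vectors $x_+,y_+$ and $\varrho\in(0,1)$ with
\begin{equation}\label{eq:proximal}
g^n=\lambda^n\big(x_+y_+^*+O(\varrho^n)\big).
\end{equation}
A matrix $g\in SL(2,\R)$ is \emph{elliptic} if $|\tr g|<2$ and \emph{hyperbolic} if $|\tr g|>2$.

A compact set $\Sigma\subset GL(d,\R)$ is \emph{dominated} if the ratio of the second to the first singular value of a product of $n$ of its elements tends to $0$ exponentially in $n$, uniformly over the products. By Bochi and Gourmelon \cite[Theorem B]{BG}, this is equivalent to each of the following conditions:
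\begin{itemize}
\item the cocycle over the shift on $\Sigma^{\mathbb Z}$ has a dominated splitting with one-dimensional dominating bundle;
\item some non-empty closed set $\mathcal C\subset\mathcal P(\R^d)$ is disjoint from a hyperplane and is mapped into its interior by every element of $\Sigma$.
\end{itemize}
Domination is thus an open condition. In $SL(2,\R)$ it is also called uniform hyperbolicity.

For a tuple $\bA=(A_1,\dots,A_m)$ and a probability vector $p$, we write $S_n$ for a product of $n$ independent matrices of law $\sum p_i\delta_{A_i}$, and $\gamma(\bA,p)$ for its top exponent. ``Almost every $p$'' refers to Lebesgue measure on the simplex.

\section{Motivations}\label{sec:motivations}
In this section we describe the closest earlier results and explain why they leave the question open.

\subsection{The First Derivative Without Cones}
Let $\mu$ be strongly irreducible and contracting. Let $Z$ and $\tZ$ follow the stationary measures of $\mu$ and of its transpose, independently of each other and of $(A,B)$. Following Ruelle's formula, \cite{Wang} proposes $\E[\xi]$ as a candidate for $\gamma'(0)$, where
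\begin{equation}\label{eq:xi}
\xi=\frac{\langle\tZ,BZ\rangle}{\langle\tZ,AZ\rangle}.
\end{equation}
Domination keeps the denominator away from zero. Without it, $\xi$ need not be integrable even for finitely supported laws; see the end of Section~\ref{sec:tangency}. So Lemmas 4.3(g) and 5.1 of \cite{Wang} do not hold in their stated generality. We use the variable $\xi$, but none of the results of that paper.

\subsection{Known Obstructions}
Halperin's example, made rigorous by Simon and Taylor \cite{ST}, shows that Le Page's H\"older exponent can be arbitrarily small. Bezerra and Duarte \cite[Corollary A]{BD} extended this as follows (see also \cite{BCDFK}). Write $\Ent(p)=-\sum p_i\log p_i$.
\begin{itemize}
\item[(BD)] If $\bA\in SL(2,\R)^m$ is not uniformly hyperbolic, $p$ is positive and $\gamma(\bA,p)>0$, then $\gamma(\cdot,p)$ is not $\alpha$-H\"older near $\bA$ for any $\alpha>\Ent(p)/\gamma(\bA,p)$.
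\end{itemize}
This excludes smoothness only when the entropy is smaller than the exponent. Singularities have also been studied at the reducible laws of Derrida and Hilhorst, which are limits of laws on positive matrices \cite{GGG,Havret}.

\subsection{Known Regularity}
When the entropy is much larger than the exponent, the exponent can have many derivatives without any cone. Bourgain \cite{Bourgain} obtained any prescribed finite number of derivatives for the density of states of the Anderson--Bernoulli model, at suitable small algebraic couplings and away from the band edges. A converse to Ruelle's theorem must therefore detect singularities of arbitrarily high order. Without irreducibility, Barrientos \cite{Barrientos} recently proved pointwise H\"older continuity at all compactly supported laws with simple top exponent. The dependence on the weights is much better: Peres \cite{Peres} showed that it is analytic when the weights are positive and the top exponent is simple. Our first tool is based on that phenomenon.

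\section{Changing the Weights}\label{sec:weights}
In this section we show that expandability for many weights implies expandability for all of them, including some on the boundary of the simplex.

Call a pair $(\bA,p)$ \emph{regular} if its first two exponents satisfy $\gamma_1>\gamma_2$, and the top exponent is $\gamma_1$ on every non-zero subspace invariant under $\{A_i:p_i>0\}$. This holds when that set is strongly irreducible and contracting \cite[Theorem III.6.1]{BL}. The next lemma is a standard form of Le Page's estimate.

\begin{lemma}\label{lm:contraction}
Let $(\bA,p)$ be regular for all $p$ in a compact set $\Lambda$. There are $C>0$ and $\rho\in(0,1)$ such that, for all $\bA'$ near $\bA$ and all $p\in\Lambda$, the products associated to $(\bA',p)$ satisfy
\[
\sup_{x,x'}\E\,\delta(S_nx,S_nx')\le C\rho^n.
\]
\end{lemma}
\begin{proof}
First consider $(\bA,p)$ for one $p\in\Lambda$. By Furstenberg and Kifer \cite{FK}, regularity implies that $\sum p_i\int\log\|A_ix\|\dd\nu(x)=\gamma_1$ for every stationary measure $\nu$. Taking limits of Ces\`aro averages shows that $n^{-1}\E\log\|S_nx\|\to\gamma_1$ uniformly in the unit vector $x$. Also $n^{-1}\E\log\|\wedge^2S_n\|\to\gamma_1+\gamma_2$. Hence for some $n_0$ the variable
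\[
\Theta=\frac{\|\wedge^2S_{n_0}\|}{\|S_{n_0}x\|\,\|S_{n_0}x'\|}
\]
satisfies $\E\log\Theta\le-1$ for all unit $x,x'$. Since $\log\Theta$ is bounded, $\sup_{x,x'}\E\,\Theta^a<1$ for some $a\in(0,1]$. This inequality persists near $(\bA,p)$. We have $\delta(S_{n_0}x,S_{n_0}x')\le\Theta\,\delta(x,x')$ and $\delta\le\delta^a$, so iteration gives the estimate near $(\bA,p)$. Finitely many such neighbourhoods cover $\{\bA\}\times\Lambda$.
\end{proof}

Let $Pu(x)=\sum p_iu(A_i'x)$ be the Markov operator on $\mathcal P(\R^d)$. In the setting of the lemma its stationary measure $\nu$ is unique. If $u$ is $b$-H\"older with constant $[u]_b$, where $0<b\le1$, Jensen's inequality gives
\begin{equation}\label{eq:mixing}
\Big|P^nu(x)-\int u\dd\nu\Big|\le C^b[u]_b\,\rho^{bn}.
\end{equation}
Note that $P^nu(x)$ is a polynomial of degree at most $n$ in $p$. The following lemma exploits this by a classical argument of Bernstein type.

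\begin{lemma}\label{lm:propagation}
Let $I$ be a compact interval and $f(t,\theta)$ a function on $\{t\in\R^D:|t|\le t_0\}\times I$. Assume that there are continuous functions $q_n(t,\theta)$, polynomial of degree at most $n$ in $\theta$, with $|f-q_n|\le C\rho^n$ for some $\rho\in(0,1)$. If $f(\cdot,\theta)$ is expandable for a set of $\theta$ of positive measure, then it is expandable for every $\theta\in I$.
\end{lemma}
\begin{proof}
Fix $k$. Let $\pi_r$ be the orthogonal projection of $L^2(\{|t|\le r\})$ onto the polynomials of degree at most $k$. By scaling, its operator norm for the supremum norm does not depend on $r$. Put
\[
e_k(r,\theta)=\sup_{|t|\le r}|f(t,\theta)-\pi_rf(t,\theta)|.
\]
If $f(\cdot,\theta)$ is expandable, then $e_k(r,\theta)=O(r^k)$. Conversely, suppose that $e_k(r,\theta)=O(r^s)$ for a non-integer $s>0$. The coefficient of $t^\beta$ in $\pi_rf-\pi_{r/2}f$ is then $O(r^{s-|\beta|})$. Along dyadic $r\to0$, the coefficients of $\pi_rf$ with $|\beta|<s$ converge with error $O(r^{s-|\beta|})$, and the others are $O(r^{s-|\beta|})$. So $f(\cdot,\theta)$ is a polynomial plus $O(|t|^s)$. Thus $f(\cdot,\theta)$ is expandable if and only if $e_k(r,\theta)=O(r^{k/2})$ for all $k$. In particular the set $X$ of such $\theta$ is Borel.

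By the Remez inequality \cite[Theorem 5.1.1]{BE}, a polynomial $q$ of degree at most $n$ satisfies
\[
\sup_{I'}|q|\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^n\sup_E|q|
\]
whenever $I'$ is an interval and $E\subset I'$ has measure at least $(1-\eta)|I'|$. Fix $\eta>0$ so that the bracket is at most $\rho^{-1/2}$.

Suppose that $I'\subset I$ satisfies $|X\cap I'|>(1-\eta)|I'|$. Given $k$, choose $E\subset X\cap I'$ of measure at least $(1-\eta)|I'|$ on which $e_k(r,\theta)\le C_kr^k$ for all $r\le t_0$. For $|t|\le r$, the function $\theta\mapsto(f-\pi_rf)(t,\theta)$ is within $O(\rho^n)$ of the polynomial $(q_n-\pi_rq_n)(t,\cdot)$. Therefore
\[
\sup_{\theta\in I'}e_k(r,\theta)\le C_k'\,\rho^{-n/2}(r^k+\rho^n).
\]
Choosing $n$ with $\rho^n$ comparable to $r^k$ gives the bound $O(r^{k/2})$. Hence $I'\subset X$.

A first such interval exists by the Lebesgue density theorem. An interval contained in $X$ can then be enlarged inside $I$ by any factor up to $1+\eta$, and it stays in $X$. After finitely many steps we obtain $X=I$.
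\end{proof}

\begin{prop}\label{prop:zeroone}
Let $\bA(t)$, $t\in\R^D$, be a continuous family of tuples, with $\bA(0)$ strongly irreducible and contracting. Assume that $t\mapsto\gamma(\bA(t),p)$ is expandable for a non-null set of $p$. Then it is expandable for every $p=p^0$ in the closed simplex such that $(\bA(0),p^0)$ is regular.
\end{prop}
\begin{proof}
By Furstenberg's formula, $\gamma(\bA(t),p)=\int v\dd\nu$ with $v(x)=\sum p_i\log\|A_i(t)x\|$. By \eqref{eq:mixing}, for small $t$ and uniformly on compact sets of weights that are regular for $\bA(0)$, this is within $O(\rho^n)$ of $P^{n-1}v(x)$. The latter is continuous in $t$ and polynomial of degree at most $n$ in $p$. As in the previous proof, the set of positive weights giving an expandable function is Borel. Using polar coordinates at $p^0$, we find a segment from $p^0$ to a positive weight which meets this set in positive length. Every weight on the segment is regular for $\bA(0)$, so Lemma~\ref{lm:propagation} applies.
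\end{proof}

\section{Tangencies and the Tail of $\xi$}\label{sec:tangency}
In this section we treat tuples with a proximal entry. We first produce a tangency from the absence of domination, and then show that it forces finite smoothness.

\begin{lemma}\label{lm:tangency}
Let $\Sigma\subset GL(d,\R)$ be compact and not dominated, and let $U\supset\Sigma$ be open. For all non-zero $x,y\in\R^d$ there is a non-empty product $w$ of elements of $U$ with $\langle y,wx\rangle=0$.
\end{lemma}
\begin{proof}
Suppose not. Choose $\epsilon\in(0,1)$ such that $(I+X)g$ and $g(I+X)$ lie in $U$ whenever $g\in\Sigma$ and $\|X\|\le\epsilon$. Let $\mathcal C$ be the closure of the set of directions of $wx$, where $w$ runs over products of matrices of the form $(I+X)g$. For $v\in\mathcal C$ and $g\in\Sigma$, all the directions $(I+X)gv$ belong to $\mathcal C$. So $g$ maps $\mathcal C$ into its interior.

Fix $g_0\in\Sigma$ and put $y'=g_0^*y$. For $w$ as above, $\langle y',(I+X)wx\rangle\ne0$ for all $\|X\|\le\epsilon$. This forces $|\langle y',wx\rangle|>\epsilon\|y'\|\|wx\|$. Hence $\mathcal C$ is disjoint from the hyperplane orthogonal to $y'$, and $\Sigma$ is dominated, a contradiction.
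\end{proof}

\begin{prop}\label{prop:proximal}
Let $A_1,\dots,A_m$ be invertible, with $\{A_1,\dots,A_{m-1}\}$ strongly irreducible. Assume that $A_1$ is proximal, with $x_+,y_+,\varrho$ as in \eqref{eq:proximal}. Let $B$ be a matrix and $w$ a possibly empty product of $A_1,\dots,A_{m-1}$ such that
\[
\langle y_+,A_mwx_+\rangle=0,\qquad\langle y_+,Bwx_+\rangle\ne0.
\]
Put $\bA(t)=(A_1,\dots,A_{m-1},A_m+tB)$. Then $t\mapsto\gamma(\bA(t),p)$ has finite smoothness for almost every $p$.
\end{prop}
\begin{proof}
Suppose not. By Proposition~\ref{prop:zeroone}, the function is expandable for every positive $p$. Fix $p^0$ with $p^0_m=0$, all other entries positive, and $(p_1^0)^4>\varrho$. Let $\gamma^0$ be its exponent, and let $\nu,\nu^*$ be the stationary measures of $\sum p_i^0\delta_{A_i}$ and $\sum p_i^0\delta_{A_i^*}$. Take independent $Z\sim\nu$ and $\tZ\sim\nu^*$, and put $\xi=\langle\tZ,BZ\rangle/\langle\tZ,A_mZ\rangle$.

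Neither $\nu$ nor $\nu^*$ charges a hyperplane. By Guivarc'h's theorem \cite[Theorem VI.2.1]{BL}, there is $b\in(0,1]$ with
\begin{equation}\label{eq:guivarch}
\sup_{\|x\|=1}\int|\langle y,x\rangle|^{-b}\dd\nu^*(y)<\infty.
\end{equation}
As in \cite{BQ}, consider $h(x)=\int\log|\langle y,x\rangle|\dd\nu^*(y)$ for $x\neq0$. By \eqref{eq:guivarch} and the inequality $\log(1+z)\le z^b/b$, the function $h(x)-\log\|x\|$ is $b$-H\"older on $\mathcal P(\R^d)$. Stationarity of $\nu^*$ and Furstenberg's formula for the transposes give
\begin{equation}\label{eq:harmonic}
\sum_ip_i^0\,h(A_ix)=h(x)+\gamma^0.
\end{equation}

For $0\le\theta\le1/2$, let $p^\theta=(1-\theta)p^0+\theta(0,\dots,0,1)$. For small $t$, let $\nu_{t,\theta}$ be the stationary measure of $(\bA(t),p^\theta)$. By stationarity, we may replace $\log\|gx\|-\log\|x\|$ by $h(gx)-h(x)$ in Furstenberg's formula. Then \eqref{eq:harmonic} yields $\gamma(\bA(t),p^\theta)=\gamma^0+\theta f(t,\theta)$, where
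\[
f(t,\theta)=\int u_t\dd\nu_{t,\theta},\qquad u_t(x)=h\big((A_m+tB)x\big)-h(x)-\gamma^0.
\]
So $f(\cdot,\theta)$ is expandable for $\theta>0$. The functions $u_t$ are uniformly $b$-H\"older and continuous in $t$, so by \eqref{eq:mixing} Lemma~\ref{lm:propagation} applies to $f$. Hence
\[
\Phi(t):=\E\log|1+t\xi|,
\]
which equals $f(t,0)-f(0,0)$ for small $t$, is expandable. In particular $\Phi(t)=O(|t|)$ near $0$.

By \eqref{eq:guivarch} we also have $\E\log(1+|\xi|)<\infty$. Thus $\Phi(t)\le C|t|^{2/3}$ on all of $\R$. The Poisson formula for $\log|1+z\xi|$ at $z=ir$ gives
\[
\frac12\E\log(1+r^2\xi^2)=\frac1\pi\int_\R\frac{r\,\Phi(t)}{t^2+r^2}\dd t\le C'r^{2/3}.
\]
Therefore $\mathbb P(|\xi|\ge1/r)=O(r^{2/3})$, and $\E|\xi|^{1/2}<\infty$.

On the other hand, stationarity gives $\nu\ge c\,(p_1^0)^n(wA_1^n)_*\nu$ and $\nu^*\ge(p_1^0)^n(A_1^{*n})_*\nu^*$, with $c>0$ independent of $n$. Hence
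\begin{equation}\label{eq:heavy}
\E|\xi|^{1/2}\ge c\,(p_1^0)^{2n}\,\E\left|\frac{\langle\tZ,A_1^nBwA_1^nZ\rangle}{\langle\tZ,A_1^nA_mwA_1^nZ\rangle}\right|^{1/2}.
\end{equation}
Divide the numerator and denominator by $\lambda^{2n}$. By \eqref{eq:proximal}, the denominator becomes $O(\varrho^n)$. The numerator converges to $\langle\tZ,x_+\rangle\langle y_+,Bwx_+\rangle\langle y_+,Z\rangle$, which is almost surely non-zero. By Fatou's lemma, the right side of \eqref{eq:heavy} is at least $c'((p_1^0)^4/\varrho)^{n/2}$ for large $n$. This tends to infinity, a contradiction.
\end{proof}

The last paragraph does not use $p_m^0=0$. With $p_m^0>0$ it gives finitely supported, strongly irreducible and contracting laws for which the variable \eqref{eq:xi} is not integrable.

\section{Complex Shears}\label{sec:shears}
In this section we work in dimension two and with fixed weights. Write
\[
\n(\tau)=\begin{pmatrix}1&\tau\\0&1\end{pmatrix},\qquad\nb(t)=\begin{pmatrix}1&0\\-t&1\end{pmatrix}.
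\]
Let $R\in SL(2,\R)$ have finite order, and let $V_e,W_e\in SL(2,\R)$ for $2\le e\le m$. Define the tuple $\bA(\tau,t)$ by
\begin{equation}\label{eq:family}
A_1=R,\qquad A_e(\tau,t)=V_e\,\n(\tau)\,\nb(t)\,\n(\tau)\,W_e\quad(2\le e\le m).
\end{equation}
It is affine in $t$. Fix weights with $p_1\ge0$ and $p_e>0$ for $e\ge2$.

In a random sequence of indices, let $e_0,e_1,\dots$ be the successive indices different from $1$, and let $j_l$ be the number of ones between $e_l$ and $e_{l+1}$. We call
\[
K_l=W_{e_{l+1}}R^{j_l}V_{e_l}
\]
the $l$-th \emph{junction}. The junctions form a stationary ergodic sequence with finitely many values. Put $M_l=\n(\tau)K_l\n(\tau)$. Up to bounded factors at its two ends, the random product is
\begin{equation}\label{eq:product}
M_L\,\nb(t)\,M_{L-1}\cdots M_1\,\nb(t)\,M_0.
\end{equation}

We make the following assumption, which says that a vector can grow and then shrink along a word of at least exponentially small probability.
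\begin{itemize}
\item[(T)] There are $\lambda>1$ and $\varpi>0$ with the following property. For each $n\ge1$ there is a string of upper triangular matrices, with upper left entries $a_1,\dots,a_\ell$, which equals $(K_1,\dots,K_\ell)$ with probability at least $\varpi^n$, and for which the numbers $u_1=1$, $u_{l+1}=a_lu_l$ satisfy $\max_lu_l^2\ge\lambda^n\max(u_1^2,u_{\ell+1}^2)$.
\end{itemize}
These strings play the role of the traps of a random walk in a random environment.

We now rewrite \eqref{eq:product} as an eigenvalue equation. For a junction $K=\left(\begin{smallmatrix}a&b\\c&a'\end{smallmatrix}\right)$ we have
\[
\n(\tau)K\n(\tau)=\begin{pmatrix}\alpha&\beta\\c&\alpha'\end{pmatrix},\qquad\alpha=a+\tau c,\quad\alpha'=a'+\tau c,\quad\beta=b+\tau(a+a')+\tau^2c.
\]
Using $\det K=1$, one checks that
\begin{equation}\label{eq:block}
Q_K(\tau):=\frac1\beta\begin{pmatrix}\alpha&-1\\-1&\alpha'\end{pmatrix}=(\tau I+Y_K)^{-1}\Pi_K,
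\end{equation}
where the matrices on the right are as follows.
\begin{itemize}
\item If $c\ne0$, then $\Pi_K=I$ and $Y_K=c^{-1}\left(\begin{smallmatrix}a'&1\\1&a\end{smallmatrix}\right)$.
\item If $c=0$, then $\Pi_K$ is the orthogonal projection onto the line spanned by $(a,-1)$, and $Y_K=b(a+a^{-1})^{-1}I$.
\end{itemize}
In both cases $Y_K$ is real symmetric and commutes with $\Pi_K$, and $\beta$ vanishes only at finitely many $\tau$, all real. We discard these values.

Place $Q_{K_l}(\tau)$ on the coordinates $(l,l+1)$ for $0\le l\le L$, add these blocks, and delete the coordinates $0$ and $L+1$. This gives an $L\times L$ tridiagonal matrix $J_L(\tau)$. The same construction with the blocks $\Pi_{K_l}$ gives a real symmetric matrix $H_L\ge0$.

\begin{lemma}\label{lm:jacobi}
For real $\tau$, the expected normalised eigenvalue counting measures of $J_L(\tau)$ converge to a compactly supported measure $N_\tau$, and for almost every real $t$,
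\begin{equation}\label{eq:thouless}
\frac{\gamma(\bA(\tau,t),p)}{1-p_1}=\E\log|\beta_0|+\int\log|u-t|\dd N_\tau(u).
\end{equation}
For $k\ge1$, $r>0$ and $\operatorname{Im}\tau\ge0$, the limit
\[
F_k(r,\tau)=\lim_{L\to\infty}\frac1L\E\tr\big(J_L(\tau)-ir\big)^{-k}
\]
exists and satisfies $|F_k|\le r^{-k}$ and $\partial_rF_k=ikF_{k+1}$. In the upper half-plane, $F_k(r,\cdot)$ is holomorphic and equals the Poisson integral of its values on $\R$.
\end{lemma}
\begin{proof}
Let $(u_{l+1},v_{l+1})=M_l\nb(t)(u_l,v_l)$, as column vectors. Since $\det M_l=1$,
\[
v_l-tu_l=\frac{u_{l+1}-\alpha_lu_l}{\beta_l},\qquad v_{l+1}=\frac{\alpha'_lu_{l+1}-u_l}{\beta_l}.
\]
Eliminating $v_l$ gives
\[
\frac{\alpha'_{l-1}u_l-u_{l-1}}{\beta_{l-1}}+\frac{\alpha_lu_l-u_{l+1}}{\beta_l}=tu_l.
\]
For real $\tau$, this is the eigenvalue equation of a bounded ergodic Jacobi matrix with off-diagonal entries $-1/\beta_l$ and truncations $J_L(\tau)$. The pairs $(u_l,v_l)$ and $(u_l,u_{l-1})$ have uniformly comparable norms, and junctions occur with frequency $1-p_1$. So the first assertion is the existence of the density of states together with the Thouless formula \cite[Chapter 5]{Teschl}.

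If $\operatorname{Im}\tau\ge0$, then \eqref{eq:block} shows that the numerical range of each block, and hence of $J_L(\tau)$, lies in the closed lower half-plane. Thus $\|(J_L(\tau)-ir)^{-1}\|\le1/r$. The functions $L^{-1}\E\tr(J_L(\tau)-ir)^{-k}$ are therefore holomorphic in $\tau$ and bounded by $r^{-k}$. Their boundary values converge to $\int(u-ir)^{-k}\dd N_\tau(u)$, so their Poisson integrals converge as well. The differential identity holds for finite $L$, and passes to the limit in integrated form.
\end{proof}

The next lemma is where cancellation is ruled out.

\begin{lemma}\label{lm:blowup}
Under (T), there are $k\ge1$ and $T>0$ such that $|F_k(r,iT)|\to\infty$ as $r\downarrow0$.
\end{lemma}
\begin{proof}
Choose $k$ with $\varpi\lambda^k>1$. Then choose $\epsilon\in(0,1/2)$ with $(1+2\epsilon)^k\le3/2$, and finally $T>0$ with $\|Y_K\|\le\epsilon T$ for all junctions $K$. By \eqref{eq:block},
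\[
iTQ_K(iT)=\Pi_K+\Pi_KX_K\Pi_K,\qquad X_K=-Y_K(iT+Y_K)^{-1},\qquad\|X_K\|\le\epsilon.
\]
Summing the blocks and using the Cauchy--Schwarz inequality, we get $iTJ_L(iT)=H_L+\mathcal E$, where
\[
|\langle\mathcal Eu,u'\rangle|\le\epsilon\,\langle H_Lu,u\rangle^{1/2}\langle H_Lu',u'\rangle^{1/2}\qquad(u,u'\in\mathbb C^L).
\]
Put $G=(H_L+Tr)^{-1}$. Then $\|G^{1/2}\mathcal EG^{1/2}\|\le\epsilon$, and so
\[
\big(iT(J_L(iT)-ir)\big)^{-1}=G^{1/2}(I+X)G^{1/2},\qquad\|X\|\le2\epsilon.
\]
Expand the trace of the $k$-th power. By H\"older's inequality for Schatten norms, a term with $j$ factors $X$ has modulus at most $(2\epsilon)^j\tr G^k$. The real part of the trace is therefore at least $\frac12\tr G^k$. By Jensen's inequality, $\tr G^k\ge\sum_l(G_{ll})^k$. Consequently
\begin{equation}\label{eq:positive}
|F_k(r,iT)|\ge\frac{T^k}2\liminf_{L\to\infty}\frac1L\sum_{l=1}^L\E\,(G_{ll})^k.
\end{equation}

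Fix $n$, and suppose that the string from (T) occurs at a given place within the coordinates $1,\dots,L$. Put the numbers $u_1,\dots,u_{\ell+1}$ on the corresponding coordinates and zero elsewhere. Normalise this vector $u$ so that its largest modulus is $1$, attained at a coordinate $l_0$. The projections belonging to the string annihilate $u$, because $(1,a)$ is orthogonal to $(a,-1)$. Only the two adjacent blocks contribute to $\langle H_Lu,u\rangle$, which is thus at most $2\lambda^{-n}$. By the Cauchy--Schwarz inequality,
\[
G_{l_0l_0}\ge\frac1{\langle(H_L+Tr)u,u\rangle}\ge\frac1{2\lambda^{-n}+Tr(\ell+1)}.
\]
For every $l_0$ at distance more than $\ell+1$ from the ends, this has probability at least $\varpi^n$. By \eqref{eq:positive},
\[
\liminf_{r\downarrow0}|F_k(r,iT)|\ge2^{-k-1}T^k(\varpi\lambda^k)^n.
\]
Since $n$ is arbitrary, the lemma follows.
\end{proof}

\begin{prop}\label{prop:shear}
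Under (T), the function $t\mapsto\gamma(\bA(\tau,t),p)$ has finite smoothness for almost every real $\tau$.
\end{prop}
\begin{proof}
Let $\mathcal T$ be the Borel set of real $\tau$ for which $\sup_{0<r\le1}|F_j(r,\tau)|<\infty$ for every $j\ge1$. We first show that $\tau\in\mathcal T$ whenever the function is expandable. Put $\Psi(t)=\int\log|u-t|\dd N_\tau(u)$. A residue computation gives
\[
(u-z)^{-j}=\frac{ij}\pi\int_\R\frac{\log|u-t|}{(t-z)^{j+1}}\dd t\qquad(u\in\R,\ \operatorname{Im}z>0),
\]
and hence
\[
F_j(r,\tau)=\frac{ij}\pi\int_\R\frac{\Psi(t)}{(t-ir)^{j+1}}\dd t.
\]
By \eqref{eq:thouless}, $\Psi$ is a polynomial plus $O(|t|^{j+1})$ almost everywhere on some interval $[-t_0,t_0]$. The remainder contributes a bounded amount, because $|t|\le|t-ir|$. So does the polynomial, as one sees by replacing the interval by the lower semicircle. The integral over $|t|>t_0$ is also bounded. Thus $\tau\in\mathcal T$.

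Suppose that $\mathcal T$ has positive measure. Take $k$ and $T$ from Lemma~\ref{lm:blowup}, and let $2\omega>0$ be the harmonic measure of $\mathcal T$ seen from $iT$. Fix an integer $j>k/\omega$. On a subset of $\mathcal T$ of harmonic measure at least $\omega$, we have $|F_j(r,\tau)|\le C$ for all $r\le1$, with one constant $C\ge1$. Everywhere we have $|F_j(r,\tau)|\le r^{-j}$. The logarithm of the modulus of a bounded holomorphic function is at most the Poisson integral of its boundary values, so
\[
|F_j(r,iT)|\le Cr^{-(1-\omega)j}\qquad(0<r\le1).
\]
Now $F_j$ is a constant multiple of $\partial_r^{j-k}F_k$, and $j-k>(1-\omega)j$. Integrating $j-k$ times from $r=1$ shows that $F_k(r,iT)$ stays bounded as $r\downarrow0$. This contradicts Lemma~\ref{lm:blowup}.
\end{proof}

\section{Finite Smoothness in Dimension Two}\label{sec:two}
In this section we prove the three theorems for $SL(2,\R)$. The first will also be used in higher dimension.

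\begin{thm}\label{thm:elliptic}
Let $m\ge3$ and let $p$ be any positive probability vector. Let $\mathcal O\subset SL(2,\R)^m$ be an open set containing a tuple with an elliptic entry. Then there is an affine line $\bA+t\bB$ in $SL(2,\R)^m$, with $\bA\in\mathcal O$ strongly irreducible and contracting, such that $t\mapsto\gamma(\bA+t\bB,p)$ has finite smoothness. In particular, $\gamma(\cdot,p)$ is not $C^\infty$ on $\mathcal O$.
\end{thm}
\begin{proof}
After relabelling, conjugating and perturbing, we may assume that $\mathcal O$ contains a tuple in which $A_1$ is a rotation and $A_2,A_3$ are not. Then $A_2$ lengthens the vectors in some open arc of the unit circle, and $A_3$ shortens those in another.

Replace $A_1$ by a nearby rotation $R$ of large prime order $q$, and put $x_0=(1,0)$. The orbit $\{R^jx_0\}$ is $2\pi/q$-dense in the circle, so it contains a point $R^{r_2}x_0$ of the first arc and a point $R^{r_3}x_0$ of the second. Multiplying $A_2$ and $A_3$ on the left by rotations through at most $2\pi/q$, we arrange that
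\[
A_eR^{r_e}x_0=c_eR^{s_e}x_0\quad(e=2,3),\qquad c_2>1>c_3>0,
\]
for some integers $s_e$. For large $q$ the tuple stays in $\mathcal O$.

In \eqref{eq:family}, take $V_e=A_eR^{r_e}$ and $W_e=R^{-r_e}$ for $e=2,3$, and take $V_e=A_e$ and $W_e=I$ for $e\ge4$. Let $e,e'\in\{2,3\}$, and choose $0\le j<q$ with $j\equiv r_{e'}-s_e\pmod q$. The junction $W_{e'}R^jV_e$ sends $x_0$ to $c_ex_0$, so it is upper triangular with upper left entry $c_e$. Take $n$ indices $2$ followed by $n+1$ indices $3$, separated by these numbers of ones. This prescribes a word of length $O(n)$, and shows that (T) holds with $\lambda=\min(c_2^2,c_3^{-2})$.

By Proposition~\ref{prop:shear}, the line $t\mapsto\bA(\tau,t)$ gives finite smoothness for some $\tau$ so small that $\bA(\tau,0)\in\mathcal O$. The product $R^{r_2-s_2}A_2(\tau,0)$ has the eigenvalue $c_2>1$, so the tuple is contracting. A finite invariant set of lines would consist of eigenlines of this product. But $R$ preserves no set of one or two lines, so the tuple is strongly irreducible.
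\end{proof}

\begin{thm}\label{thm:tuples}
Let $m\ge3$. For almost every $p$, the following holds for every $\bA\in SL(2,\R)^m$: the function $\gamma(\cdot,p)$ is $C^\infty$ near $\bA$ if and only if $\bA$ is uniformly hyperbolic. For $m=2$ the same holds for tuples with a hyperbolic entry.
\end{thm}
\begin{proof}
Sufficiency is Ruelle's theorem. For necessity, fix a member $\mathcal O$ of a countable base of open sets which contains a tuple that is not uniformly hyperbolic (and has a hyperbolic entry if $m=2$). It suffices to show that $\gamma(\cdot,p)$ is $C^\infty$ on $\mathcal O$ only for a null set of $p$.

By a theorem of Avila \cite{Yoccoz,ABY}, the complement of the uniformly hyperbolic set is the closure of the open set of tuples having an elliptic product. In view of Theorem~\ref{thm:elliptic}, we may therefore assume that $\mathcal O$ contains a tuple $\bA$ with distinct entries and the following open properties: some product is elliptic, $A_1$ is hyperbolic, and no $A_i$ with $i\ge2$ sends an eigenline of $A_1$ to an eigenline of $A_1$. Such a tuple is strongly irreducible and contracting.

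Let $p^\epsilon=(1-(m-1)\epsilon,\epsilon,\dots,\epsilon)$, with stationary measure $\nu_\epsilon$. Every limit of $\nu_\epsilon$ as $\epsilon\to0$ is $A_1$-invariant, so it is carried by the two eigenlines. Take a small open arc $O$ around the repelling line, such that $A_1^{-1}O\subset O$ and the closures of the arcs $A_i^{-1}O$, $i\ge2$, avoid both eigenlines. Stationarity gives
\[
(m-1)\,\nu_\epsilon(O)\le\sum_{i\ge2}\nu_\epsilon(A_i^{-1}O)\longrightarrow0.
\]
Thus $\nu_\epsilon$ converges to the point mass at the attracting line. By Furstenberg's formula, $\gamma(\bA,p^\epsilon)$ converges to the logarithm of the spectral radius of $A_1$, which is positive. Meanwhile $\Ent(p^\epsilon)\to0$. So we can fix $\epsilon$ and a closed coordinate ball $\mathcal O'\subset\mathcal O$ around $\bA$ on which the open properties above hold and $\Ent(p^\epsilon)<\gamma(\cdot,p^\epsilon)$.

Suppose that $\gamma(\cdot,p)$ is $C^\infty$ on $\mathcal O$ for a non-null set of $p$. By Proposition~\ref{prop:zeroone} in local coordinates, $f=\gamma(\cdot,p^\epsilon)$ is expandable about every point of $\mathcal O'$. The closed sets
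\[
\{a\in\mathcal O':|f(a')-f(a)|\le j|a'-a|\text{ for all }a'\in\mathcal O'\},\qquad j\ge1,
\]
then cover $\mathcal O'$. By Baire's theorem, $f$ is Lipschitz on a non-empty open subset of $\mathcal O'$. This contradicts (BD).
\end{proof}

If atoms may be split, no exceptional weights remain.

\begin{thm}\label{thm:Linfty}
Let $A$ be a bounded $SL(2,\R)$-valued random variable on a non-atomic probability space, whose support is not uniformly hyperbolic. For every $\epsilon>0$ there is a finitely valued pair $(A',B)$ on the same space, with $\|A'-A\|\le\epsilon$ almost surely and $A'+tB\in SL(2,\R)$ for all $t$, such that the Lyapunov exponent of $A'+tB$ has finite smoothness.
\end{thm}
\begin{proof}
Let $U$ be the open $\epsilon/2$-neighbourhood of the support in $SL(2,\R)$. We claim that some product of elements of $U$ is elliptic. If $U$ has no elliptic element, it has a hyperbolic element $g$; let $x_+,y_+$ be as in \eqref{eq:proximal}. Lemma~\ref{lm:tangency}, applied to the set of positive multiples of elements of $U$, gives a product $w$ of elements of $U$ with $\langle y_+,wx_+\rangle=0$. Then $\tr(g^nw)\to0$, which proves the claim.

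The products form an open set, so one of them has finite order. Hence $g_s\cdots g_1=I$ for some $s\ge2$ and $g_j\in U$. Put $P_0=I$ and $P_j=g_j\cdots g_1$. Choose $D=\operatorname{diag}(a,a^{-1})$ with $a>1$ so close to $1$ that $D^{\pm1}g_s\in U$. Introduce indices $[1],\dots,[s-1],[+],[-]$, with
\[
(V_{[j]},W_{[j]})=(P_j,P_{j-1}^{-1}),\qquad(V_{[\pm]},W_{[\pm]})=(D^{\pm1},P_{s-1}^{-1}).
\]
The corresponding matrices $VW$ are $g_j$ and $D^{\pm1}g_s$. Assign these indices to disjoint events of positive probability on which $\|A-VW\|<\epsilon/2$. On the rest of the space, approximate $A$ within $\epsilon/2$ by finitely many matrices $V\in SL(2,\R)$, and take $W=I$. We are now in the setting of Section~\ref{sec:shears}, with no weight on $R$.

Take $n$ repetitions of $[1],\dots,[s-1],[+]$, then $n$ repetitions of $[1],\dots,[s-1],[-]$, and then $[1]$. Apart from identity matrices, the junctions are $n$ copies of $D$ followed by $n$ copies of $D^{-1}$. So (T) holds with $\lambda=a^2$. Apply Proposition~\ref{prop:shear} with a small $\tau$.
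\end{proof}

\section{Finite Smoothness in Arbitrary Dimension}\label{sec:all}
In this section we combine the two deformations. A generic real matrix has either one dominant eigenvalue or a dominant pair of conjugate eigenvalues, and we use one deformation for each case.

\begin{thm}\label{thm:main}
Let $d\ge2$, and let $\Sigma\subset GL(d,\R)$ be compact and not dominated. Let $U\supset\Sigma$ be open in $GL(d,\R)$, and let $\mathcal F\subset U$ be finite. Then there are a strongly irreducible and contracting tuple $\bA$ with entries in $U$, including all elements of $\mathcal F$, and a tuple of matrices $\bB$, such that $t\mapsto\gamma(\bA+t\bB,p)$ has finite smoothness for almost every $p$.
\end{thm}
\begin{proof}
A generic pair in $U$ generates a Zariski dense subgroup. By the theorem of Gol'dsheid and Margulis \cite{GM}, such a pair is strongly irreducible and contracting. Add one to $\mathcal F$, so that every tuple containing $\mathcal F$ has these properties.

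Suppose first that $U$ contains a proximal matrix $A_1$. By Lemma~\ref{lm:tangency}, there are $g_1,\dots,g_s\in U$ with $\langle y_+,g_s\cdots g_1x_+\rangle=0$. Let $A_2,\dots,A_{m-1}$ list $\mathcal F$ and $g_1,\dots,g_{s-1}$. Put $A_m=g_s$ and $w=g_{s-1}\cdots g_1$, and choose $B$ with $\langle y_+,Bwx_+\rangle\ne0$. Proposition~\ref{prop:proximal} gives the conclusion.

Suppose now that $U$ contains no proximal matrix. It contains a matrix with distinct eigenvalues, two of which have the same modulus only if they are conjugate. In a suitable basis this matrix is
\[
c\begin{pmatrix}R_0&0\\0&D\end{pmatrix},
\]
where $c>0$, $R_0\in SL(2,\R)$ is elliptic, and $D$ has spectral radius less than $1$. The block $D$ is absent if $d=2$.

Apply Theorem~\ref{thm:elliptic} with equal weights to a small neighbourhood of $(R_0,R_0,R_0)$. It gives a line $(a_e+tb_e)_{e=1,2,3}$ in $SL(2,\R)^3$ whose exponent $\gamma_0(t)$ has finite smoothness, with $(a_1,a_2,a_3)$ strongly irreducible and contracting. Let $\mathcal Y$ consist of $0$ and a basis of small $2\times(d-2)$ matrices. Consider the matrices
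\[
c\begin{pmatrix}a_e+tb_e&Y\\0&D\end{pmatrix},\qquad e\in\{1,2,3\},\quad Y\in\mathcal Y,
\]
which lie in $U$ at $t=0$. Together with the elements of $\mathcal F$, which we leave unperturbed, they form the line $\bA+t\bB$. Let $p^0$ give equal weights to the displayed matrices and weight zero to $\mathcal F$.

The exponents of a block triangular product are those of its diagonal blocks. Since $\gamma_0(t)\ge0$ and the exponents of $D$ are negative,
\[
\gamma(\bA+t\bB,p^0)=\log c+\gamma_0(t),
\]
and this function has finite smoothness.

The pair $(\bA,p^0)$ is regular. Its top exponent is simple because $\gamma_0(0)>0$. Let $V$ be the plane of the first two coordinates, and let $V'$ be a non-zero subspace invariant under the displayed matrices at $t=0$. If $V'$ contains a vector outside $V$, then applying the difference of two matrices with the same $e$ and suitable $Y$'s gives a non-zero vector of $V\cap V'$. So $V\cap V'\ne0$ in all cases, and irreducibility on $V$ gives $V\subset V'$. Hence $V'$ carries the top exponent.

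By Proposition~\ref{prop:zeroone}, the weights for which $t\mapsto\gamma(\bA+t\bB,p)$ is expandable form a null set.
\end{proof}

\begin{cor}\label{cor:ruelle}
Let $\mu$ be a compactly supported law on $GL(d,\R)$, $d\ge2$. In the topology of weak convergence together with Hausdorff convergence of supports, the following are equivalent.
\begin{enumerate}
\item[(a)] The support of $\mu$ is dominated.
\item[(b)] There is a neighbourhood of $\mu$ such that \eqref{eq:gamma} is real analytic near $0$ for every bounded pair $(A,B)$ for which the law of $A$ lies in that neighbourhood.
\item[(c)] There is a neighbourhood of $\mu$ such that \eqref{eq:gamma} is expandable for every finitely valued pair $(A,B)$ for which the law of $A$ lies in that neighbourhood and is strongly irreducible and contracting.
\end{enumerate}
\end{cor}
\begin{proof}
Ruelle's theorem states that the top exponent is real analytic on the open set of continuous cocycles having a dominated splitting with one-dimensional dominating bundle; see \cite[Theorem 3.1]{Ruelle} and, for this formulation, \cite[Theorem B]{CDK}. Apply it over the shift whose alphabet is the support of $(A,B)$. Since domination is open, (a) implies (b). Clearly (b) implies (c).

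If (a) fails, approximate $\mu$ by a law $\mu'$ supported on a finite subset $\mathcal F$ of its support $\Sigma$. Apply Theorem~\ref{thm:main} with a small neighbourhood $U$ of $\Sigma$. Among the positive weights giving finite smoothness, choose one close to the weights of $\mu'$. The resulting law is as close to $\mu$ as we wish, so (c) fails.
\end{proof}

\section{Examples}\label{sec:examples}
In this section we give an application to a classical one-parameter family, and two examples showing that a converse to Ruelle's theorem needs a sufficiently large family of perturbations.

\begin{exmp}
Fix $v\neq0$. The Anderson--Bernoulli model has transfer matrices
\[
A_1(E)=\begin{pmatrix}E&-1\\1&0\end{pmatrix},\qquad A_2(E)=\begin{pmatrix}E-v&-1\\1&0\end{pmatrix}.
\]
Consider the energies with $|E|>2$ and $|E-v|<2$, all of which lie in the spectrum. The eigenlines of $A_1$ are spanned by the vectors $(z,1)$ with $z+z^{-1}=E$, and $A_2$ sends the line of $(z,1)$ to that of $(z-v,1)$. The latter is not an eigenline unless $E^2=4+v^2$. So the proof of Theorem~\ref{thm:tuples} applies in the single variable $E$. In place of (BD) we use \cite[Corollary B]{BD}, which gives the same H\"older bound in $E$ near each point of the spectrum. We conclude that, for almost every $p$, the Lyapunov exponent is $C^\infty$ on no interval of such energies, however small $v$ is.
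\end{exmp}

\begin{exmp}
For $m=1$, the exponent vanishes identically on the open set of elliptic matrices in $SL(2,\R)$, none of which is dominated. So Theorems~\ref{thm:elliptic} and~\ref{thm:tuples} need some lower bound on $m$.
\end{exmp}

\begin{exmp}
Let $A=R_\theta g$, where $g\in SL(2,\R)$ is fixed and $R_\theta$ is a uniformly distributed rotation. By the formula of Herman, Avila and Bochi \cite{AB}, the exponent is
\[
\log\frac{\|g\|+\|g\|^{-1}}2=\frac12\log\frac{\tr(g^*g)+2}4.
\]
This is analytic in $g$, although the support is never dominated. Now replace the circle of rotations by $m$ equally spaced ones. For large $m$ one of the matrices $R_{2\pi j/m}\,g$ is elliptic. By Theorem~\ref{thm:elliptic}, the exponent with equal weights is then $C^\infty$ on no neighbourhood of this tuple in $SL(2,\R)^m$.
\end{exmp}

\end{document}
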